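# Nearly Tight Regret for Combinatorial Bandits on the Copies of Any Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a forecaster who picks, in each of $n$ rounds, a copy of a fixed graph $H$ in the complete graph $K_m$ and learns only the total loss of its $B$ edges. Exponential weights guarantee a regret of order $B\sqrt{nD\ln N}$, where $N$ is the number of copies and $D$ is the dimension of their span. We show that, for every $H$ that is neither empty nor complete, an adaptive opponent can force this regret up to a factor $O(\ln^2 m)$. For balanced cuts we prove more: the bound of order $m^{7/2}\sqrt n$ of Cesa-Bianchi and Lugosi is optimal up to a constant, even for i.i.d. losses. The same argument shows that the minimax regret for i.i.d. bounded polynomial losses of fixed degree $r\ge2$ on $\{0,1\}^m$ is of order $m^{(r+1)/2}\sqrt n$. All three results assume that $m$ is large and that $n$ is at least a fixed power of $m$.

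## 1 Introduction

In a combinatorial bandit problem a forecaster repeatedly selects one of $N$ subsets of a ground set of size $d$. Each element carries a loss, and only the sum over the selected subset is revealed. Cesa-Bianchi and Lugosi [7] introduced the forecaster COMBAND for this problem. They showed that its regret is of order $B\sqrt{nd\ln N}$, where $B$ is the size of the subsets, for perfect matchings, spanning trees, balanced cuts, Hamiltonian cycles and other symmetric classes.

This rate cannot be improved for the worst class, but that says little about a given one. The standard lower bounds locate many independent bandit problems inside the class. In a cut or a clique, however, moving one vertex changes the effect of moving every other. A forecaster might exploit this dependence by improving its action a few vertices at a time. For rank-one quadratic losses on the Euclidean ball, adaptive exploration does beat the general bound [15].

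We show that essentially no such gain is available against an adaptive opponent when the class consists of the copies of a graph. For large $m$ and polynomially long horizons, COMBAND with uniform exploration and suitable tuning is minimax optimal, up to $O(\ln^2m)$, on every such class. Apart from stars and their complements, the rate is $Bm\sqrt{kn}$ up to logarithms, where $m-k$ is the size of the largest set of interchangeable vertices.

For balanced cuts we remove both the logarithms and the adaptivity. The hard instance hides a planted cut under a random perturbation that is drawn once and never changes, so that repeating a measurement does not remove it.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 describes the opponents and states the results, which are proved in Sections 5 and 6. Examples follow in Section 7.

## 2 Statement of the problem

Let $\mathcal S\subseteq\{0,1\}^d$ consist of $N$ vectors with exactly $B$ ones each, and let $D$ be the dimension of its span. In round $t=1,\dots,n$:

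1. The opponent selects $\ell_t\in[0,1]^d$, possibly depending on earlier rounds.
2. The forecaster, without seeing $\ell_t$, selects $V_t\in\mathcal S$.
3. The forecaster observes $\ell_t^\top V_t$.

Both players may randomize. The minimax regret is
$$R_n(\mathcal S)=\inf_{\text{forecaster}}\ \sup_{\text{opponent}}\ \max_{v\in\mathcal S}\ \mathbb E\sum_{t=1}^n\ell_t^\top(V_t-v).$$
We write $R_n^{\rm iid}(\mathcal S)$ when the supremum is restricted to i.i.d. loss vectors. There is no limit on computation.

For a graph $H$ on $m$ vertices, isolated vertices allowed, $\mathcal S(H)$ is the set of edge incidence vectors of its copies in $K_m$. Thus $d=\binom m2$. Let $k=k(H)$ be the least number of vertices that must be set aside so that every permutation of the others is an automorphism of $H$. Then $N\le m^k$. The value $k=0$ corresponds to the empty and complete graphs, and $k=1$ to the spanning star and its complement.

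The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal, except that they may depend on the degree $r$ when polynomials are discussed. Throughout, $m$ exceeds a sufficiently large constant of this kind.

## 3 Relation to previous work

Auer et al. [3] proved a lower bound of order $\sqrt{nN}$ for unstructured bandits, and Dani, Hayes and Kakade [9] treated the hypercube. Bubeck, Cesa-Bianchi and Kakade [6] extended the upper bound of [7] to all finite classes. They showed that for $N$ actions in dimension $D$, with linear losses in $[-1,1]$, the regret is $O(\sqrt{nD\ln N})$.

Audibert, Bubeck and Lugosi [2] conjectured that the optimal rate for combinatorial classes is $B\sqrt{nd}$. Cohen, Hazan and Koren [8] disproved this for multitask bandits, paths and bipartite matchings. Ito et al. [14] sharpened their bounds and covered subsets of fixed size. These proofs use product structure in the class. Maiti et al. [16] ask for tight bounds for an arbitrary given class. For balanced cuts we know of no earlier lower bound beyond the order $m^3\sqrt n$ obtained by embedding a hypercube.

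The loss of a cut is a quadratic function of the vertex labels. On the Euclidean ball, Lattimore and Hao [15] and Huang et al. [13] showed that stochastic low-rank quadratic bandits have regret linear in the number of variables. Blanchard, Ostrovskii and Saha [4] proved a lower bound for bandit PCA with an adaptive opponent that penalizes the directions already discovered. Theirs is the closest precedent for our first opponent.

Several ingredients are borrowed. Adding the same noise to all coordinates is the device of [8]. Normalizing by the conditional covariance is familiar from Eldan's stochastic localization [10], and volume lower bounds appear in the work of Hardt and Talwar on privacy [12]. Simchowitz, El Alaoui and Recht [17] proved query lower bounds for PCA by planting a vector in a Gaussian matrix and truncating likelihoods. Our second opponent combines this idea with sparse parity checks of the kind introduced by Gallager [11].

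## 4 The opponent's strategies

Let $Z_1,Z_2,\dots$ be independent with density $p(z)=\frac52(1-|z|)_+^4$. Call an affine function $f_t(v)=b_0+\sum_ib_iv_i$ *admissible* if all its coefficients are at most $1/(2d)$ in absolute value. The opponent realizes it by setting
$$\ell_{t,i}=\tfrac12+\tfrac14(Z_t+b_0+Bb_i)\in[0,1],\qquad\text{so that}\qquad \ell_t^\top v=\tfrac B2+\tfrac B4\big(f_t(v)+Z_t\big).\tag{1}$$
It therefore suffices to study the *reduced game*, with losses $f_t(V_t)$ and observations $f_t(V_t)+Z_t$, and to multiply its regret by $B/4$.

The first opponent hides a point $X$ and rewards only the part of $X$ that the forecaster has not yet learned. A known toll $\psi$ charges the forecaster for playing very informative actions.

> **Adaptive opponent**
>
> **Parameters** A subspace $E$ with orthogonal projection $\Pi$, a set $\mathcal T\subseteq\mathcal S$, an affine function $\psi$, and $\varepsilon,\tau,\zeta>0$
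>
> **Initialization** Draw $X$ uniformly from $K=\operatorname{conv}(\Pi\mathcal T)$
>
> **For** $t=1,2,\dots$
> 1. Let $x_t$ and $\Sigma_t$ be the mean and covariance of $X$ given the earlier actions and observations
> 2. Let $g_t=(\Sigma_t+\zeta^2I)^{-1/2}(X-x_t)$
> 3. Play $f_t(v)=\tau\psi(v)-\varepsilon g_t^\top v$

**Theorem 1** *Let $m\ge C$ and $n\ge m^C$, and let $H$ be a graph on $m$ vertices that is neither empty nor complete. Then*
$$\frac{c}{\ln^2m}\,B\sqrt{nD\ln N}\ \le\ R_n(\mathcal S(H))\ \le\ 2B\sqrt{2nD\ln N},$$
*and the upper bound is achieved by COMBAND with uniform exploration. If $k(H)\ge2$, then*
$$\frac{c}{\ln^{3/2}m}\,Bm\sqrt{kn}\ \le\ R_n(\mathcal S(H))\ \le\ 2Bm\sqrt{kn\ln m}.$$

The second opponent plays the same function in every round. This function has three parts: a reward for correlation with a planted action, a Gaussian perturbation that masks the reward, and a known penalty. A perturbation strong enough to mask the reward would normally create actions better than the planted one. The penalty prevents this by confining all good actions to a code of low rate.

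**Theorem 2** *Let $\mathcal S$ be the class of balanced cuts of $K_{2m}$. If $m\ge C$ and $n\ge m^C$, then*
$$c\,m^{7/2}\sqrt n\ \le\ R_n^{\rm iid}(\mathcal S)\ \le\ R_n(\mathcal S)\ \le\ C\,m^{7/2}\sqrt n.$$

**Theorem 3** *Fix $r\ge2$. Consider the bandit problem whose actions are the points of $\{0,1\}^m$ and whose loss functions are polynomials of degree at most $r$ mapping $\{0,1\}^m$ into $[0,1]$. If $m\ge C$ and $n\ge m^C$, the minimax regret lies between $c\,m^{(r+1)/2}\sqrt n$ and $C\,m^{(r+1)/2}\sqrt n$, both for i.i.d. and for adaptively chosen losses.*

## 5 Proof of Theorem 1

We first analyze the adaptive opponent and then choose its parameters for a given graph. Write $p_\mu(z)=p(z-\mu)$.

**Lemma 4** *There is a constant $C_0\ge1$ with the following property. For every $n\ge2$ there is a density $\bar p$ such that $\mathrm{KL}(p_\mu\|\bar p)\le C_0(\mu^2+n^{-2})$ whenever $|\mu|\le n^{-1/3}$.*

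**Proof:** Take $\bar p=(1-n^{-2})p+n^{-2}/4$ on $[-2,2]$, and put $x=(1-|z|)_+$. Then
$$\bar p\ge\max\{x^4,n^{-2}/4\},\qquad (p_\mu-p)^2\le C\mu^2(x^6+\mu^6),\qquad (p-\bar p)^2\le Cn^{-4}.$$
Since $\mu^6\le n^{-2}$, the claim follows from $\mathrm{KL}(p_\mu\|\bar p)\le\int(p_\mu-\bar p)^2/\bar p$. ∎

Let $w(K)=\mathbb E\max_{x\in K}G^\top x$, where $G$ is a standard Gaussian vector. We use the reverse Urysohn inequality, which follows from work of Figiel, Tomczak-Jaegermann and Pisier [1, Section 6.5]. It states that for every convex body $K\subset\mathbb R^q$ there is a linear map $L$ of determinant one with
$$w(LK)\le Cq\ln(2q)\operatorname{vol}(K)^{1/q}.$$

**Lemma 5** *If a convex body $K\subset\mathbb R^q$ is preserved by a finite orthogonal group acting irreducibly, then $\operatorname{vol}(K)^{1/q}\ge c\,w(K)/(q\ln(2q))$.*

**Proof:** By polar decomposition we may take the map $L$ above to be positive definite. The function $L\mapsto w(LK)$ is convex and invariant under conjugation by the group. The average $\bar L$ of the conjugates of $L$ is symmetric and commutes with the group, so $\bar L=(\operatorname{tr}L/q)I$. Since $\operatorname{tr}L/q\ge1$, we get $w(K)\le w(\bar LK)\le w(LK)$. ∎

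**Lemma 6** *Let $\mathcal S$ be any class of $B$-edge subgraphs of $K_m$. Suppose that a group of vertex permutations preserves $\mathcal T\subseteq\mathcal S$ and acts irreducibly on a subspace $E$ of dimension $q$. Suppose that $\psi$ is affine, with coefficients at most $m^5$ in absolute value, and that for some $\beta\ge1$*
$$\psi(v)\ge\|\Pi v\|^2\ \text{ on }\mathcal S,\qquad \psi(v)\le\beta\ \text{ on }\mathcal T.\tag{2}$$
*If $w=w(\Pi\mathcal T)\ge1/m$ and $n\ge m^C$, then*
$$R_n(\mathcal S)\ge\frac{c\,Bw}{\ln m}\sqrt{\frac{nq}\beta}.$$

**Proof:** By irreducibility $K$ has full dimension in $E$. Put $\kappa=\operatorname{vol}(K)^{1/q}$ and run the adaptive opponent with
$$\varepsilon^2=\frac q{4C_0n\beta},\qquad\zeta=\frac\kappa{24},\qquad\tau=\frac{\varepsilon q\kappa}{48\beta}.$$
The diameter of $K$ is at most $m$, so $\kappa\le m$. Lemma 5 gives $\kappa\ge m^{-4}$, and hence $\|g_t\|\le24m^5$. For $n\ge m^C$ it follows that $f_t$ is admissible and that $|\varepsilon g_t^\top v|\le n^{-1/3}$ on $\mathcal S$.

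Each value of $X$ defines an opponent. We compare the forecaster with a point of $\operatorname{conv}\mathcal T$ that projects to $X$, and average over $X$. Given the past, $V_t$ is independent of $X$, so $\mathbb E\,g_t^\top V_t=0$. With $\Psi=\sum_t\mathbb E\psi(V_t)\ge0$, the average regret in the reduced game is at least
$$\varepsilon\sum_{t=1}^n\mathbb E\operatorname{tr}\big[\Sigma_t(\Sigma_t+\zeta^2I)^{-1/2}\big]+\tau(\Psi-n\beta).\tag{3}$$
If $\Psi>2n\beta$, this is at least $\tau n\beta=\varepsilon nq\kappa/48$.

Suppose that $\Psi\le2n\beta$. The conditional covariance of $g_t$ is at most $\Pi$, so $\mathbb E(g_t^\top V_t)^2\le\mathbb E\psi(V_t)$. By Lemma 4 and the chain rule, the mutual information between $X$ and the whole history is at most $C_0(\varepsilon^2\Psi+1/n)\le q$. The conditional differential entropy of $X$ thus stays above $q\ln\kappa-q$.

Gaussians maximize entropy for a given covariance. Viewing $\Sigma_t$ as an operator on $E$, and using the AM–GM and Jensen inequalities, we obtain
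$$\mathbb E\operatorname{tr}\Sigma_t^{1/2}\ \ge\ q\exp\Big(\frac{\mathbb E\ln\det\Sigma_t}{2q}\Big)\ \ge\ \frac{q\kappa}{e\sqrt{2\pi e}}\ \ge\ \frac{q\kappa}{12}.$$
Because $u/\sqrt{u+\zeta^2}\ge\sqrt u-\zeta$, each expected trace in (3) is at least $q\kappa/24$. So (3) is again at least $\varepsilon nq\kappa/48$. Lemma 5 and (1) finish the proof. ∎

We apply Lemma 6 to a rectangular block of the adjacency matrix. For disjoint vertex sets $U,W$, let $E$ be the space of $U\times W$ matrices with zero row and column sums. The projection $\Pi$ takes the $U\times W$ block, subtracts its row and column means, and adds its overall mean. Let $\mathcal T$ be the orbit of $H$ under the permutations of $U$ and of $W$. Denote by $a_u$, $u\in U$, the rows of the projection of $H$.

**Lemma 7** *If $|U|,|W|\ge2$, these permutations act irreducibly on $E$, and $w(\Pi\mathcal T)\ge\frac18\sum_{u\in U}\|a_u\|$.*

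**Proof:** A nonzero $A\in E$ has a nonzero second difference $A_{ux}-A_{u'x}-A_{ux'}+A_{u'x'}$. Antisymmetrizing $A$ in $u,u'$ and in $x,x'$ gives a nonzero multiple of $(e_u-e_{u'})(e_x-e_{x'})^\top$. The images of this matrix span $E$, which proves irreducibility.

Now pair the rows at random, leaving out at most one. Deciding separately for each pair whether to swap it shows that
$$w(\Pi\mathcal T)\ge\pi^{-1/2}\sum_{\text{pairs }\{u,u'\}}\|a_u-a_{u'}\|.$$
Each $u$ is paired with probability at least $1/2$, and its partner $u'$ is then uniform. The rows sum to zero, so Jensen's inequality gives $\mathbb E\|a_u-a_{u'}\|\ge\|a_u\|$. Averaging over the pairing proves the bound. ∎

A block is useful when its squared norm is spread over many rows. The next lemma finds one in every graph.

**Lemma 8** *If $k(H)\ge2$, there are disjoint sets $U,W$ of size at least $m/20$, a number $\beta\ge1$, and an affine $\psi$ with coefficients at most $m^5$ in absolute value, such that (2) holds for $\mathcal S(H)$ and*
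$$\Big(\sum_{u\in U}\|a_u\|\Big)^2\ge\frac{c\,\beta k}{\ln m}.\tag{4}$$

**Proof:** Complementation is affine and only changes the sign of $\Pi v$. We may therefore assume that $H$ has at most $d/2$ edges. Put $c_0=10^{-7}$.

*Case 1: $H$ has at least $c_0m^2$ edges.* Call four vertices *irregular* if their three perfect matchings do not all contain the same number of edges of $H$. Equivalently, some second difference of the adjacency matrix on them is nonzero.

Take four disjoint pairs of vertices, two of them edges and two non-edges. We claim that these eight vertices contain an irregular quadruple. Otherwise the first two pairs span a clique and the last two an independent set. Of any two disjoint pairs joining these two sets, exactly one is then an edge. Three such disjoint pairs give a contradiction.

Four random disjoint pairs have the required form with probability at least $c$. Hence a constant fraction of all quadruples is irregular. By averaging, there is a partition into halves $U,W$ such that a constant fraction of the second differences of the block is nonzero. The mean square of all second differences equals $4\sum_u\|a_u\|^2/(|U||W|)$, so $\sum_u\|a_u\|^2\ge cm^2$. Since $\|a_u\|\le2\sqrt m$, we get $\sum_u\|a_u\|\ge cm^{3/2}$. Take $\psi\equiv\beta=m^2$.

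*Preparation for the other cases.* Now $H$ has fewer than $c_0m^2$ edges. Call a vertex a *hub* if its degree exceeds $m/2$, and define the following.

- $h$ is the number of hubs, so that $h\le4c_0m$.
- $J$ is the set of non-hubs that have a non-hub neighbor, and $j=|J|$.
- $Y$ is the set of the other non-hubs, and $y$ is the number of vertices of $Y$ that miss at least one hub.

Call the $k_0=h+j+y$ vertices counted here *exceptional*. Every other vertex is adjacent to the hubs and to nothing else, so $k_0\ge k$.

We need a trimming step. Suppose that the rows carry integers $0\le n_u\le m$, at least $s\ge1$ of them positive. Then we can delete fewer than $s$ rows so that the remaining ones satisfy
$$\Big(\sum_u\sqrt{n_u}\Big)^2\ge\frac{c\,s}{\ln m}\sum_un_u>0.\tag{5}$$
Indeed, some dyadic interval $[\Delta,2\Delta)$ contains at least $cs/\ln m$ of the $s$ largest values. Delete the rows with $n_u\ge2\Delta$. Then $\sum\sqrt{n_u}\ge cs\sqrt\Delta/\ln m$ and $\sum\sqrt{n_u}\ge\sum n_u/\sqrt{2\Delta}$. The product of these inequalities is (5).

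*Case 2: $j\ge k_0/100$.* Let $W$ be a random set of $\lceil m/20\rceil$ non-hubs. A vertex of $J$ lies outside $W$ and has a neighbor in $W$ with probability at least $1/25$. Fix $W$ so that at least $j/25$ vertices do. For a non-hub $u\notin W$, let $n_u$ count its neighbors in $W$.

Discard the vertices with $n_u>|W|/10$. There are none if $j\le m/200$, and otherwise there are at most $200c_0m\le j/50$. Trim the rest with $s=\lceil j/50\rceil$, and let $U$ be the set that remains. Then $|U|\ge0.9m$.

The row means of the block are at most $1/10$ and its column means at most $5/9$. Each entry equal to one is therefore at least $1/3$ after projection, and $\|a_u\|\ge\sqrt{n_u}/3$. Let $\psi(v)$ count the edges of $v$ between $U$ and $W$, and let $\beta=\sum_{u\in U}n_u$. Then (2) holds, and (5) gives (4).

*Case 3: $j<k_0/100$ and $y\ge0.49k_0$.* For $u\in Y$, let $n_u$ count the hubs that $u$ misses. Form $W$ from all hubs and enough vertices of $Y$, those with the smallest $n_u$, to make $|W|=\lceil m/20\rceil$. Trim $Y\setminus W$ with $s=\lceil y/50\rceil$ to obtain $U$. Again $|U|\ge0.9m$.

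Every hub column has mean at least $0.4$, while the overall mean is at most $h/|W|\le0.01$. A zero in a hub column is therefore at most $-1/3$ after projection, and $\|a_u\|\ge\sqrt{n_u}/3$. With $\beta=\sum_{u\in U}n_u$, inequality (4) follows from (5).

Let $e_v(J)$ count the edges of $v$ inside $J$. Let $e'_v$ count its edges with one end in $U$ and the other in $U\cup J$. Define
$$\psi(v)=\sum_{u\in U}\big(h-\deg_v(u)\big)+2m^2\big(e_H(J)-e_v(J)\big)+2m^4e'_v .$$
This equals $\beta$ on $\mathcal T$. To check the other half of (2), take any copy $v$ and recall that $\|\Pi v\|^2\le m^2$.

If $e'_v\ge1$, then $\psi(v)\ge m^2$. If $e'_v=0$, no hub of $v$ lies in $U\cup J$, since every hub has a neighbor in $U$. Thus $e_v(J)\le e_H(J)$, and strict inequality again gives $\psi(v)\ge m^2$.

In the remaining case every edge of $v$ between non-hubs lies inside $J$, so the vertices of $U$ are adjacent only to hubs. The block of $v$ then differs in at most $\psi(v)$ entries from the matrix with ones exactly in the hub columns. That matrix has equal rows and is annihilated by $\Pi$. Hence $\|\Pi v\|^2\le\psi(v)$.

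*Case 4: $j<k_0/100$ and $y<0.49k_0$.* Here $h>k_0/2$, so $h\ge2$ and $k_0\le8c_0m$. Split the vertices into halves $U,W$, each containing at least $h/3$ hubs.

Given a copy $v$, subtract one from each hub row and each hub column of its block. This leaves $\Pi v$ unchanged. The resulting entries lie in $[-2,1]$ and vanish unless both indices are exceptional in $v$. So we may take $\psi\equiv\beta=4k_0^2$.

For $H$ itself, the entries indexed by two hubs are at most $-1$, and all the means are at most $0.01$ in absolute value. Therefore $\sum_u\|a_u\|\ge\frac12(h/3)^{3/2}$, which gives (4). ∎

**Proof of Theorem 1:** For $k\ge2$, Lemmas 6–8 with $q=(|U|-1)(|W|-1)\ge cm^2$ give
$$R_n\ge cBm\sqrt{kn}/\ln^{3/2}m.$$
The first lower bound follows because $D\ln N\le\frac12m^2k\ln m$.

For $k=1$ we have $D=N=m$. Take $\mathcal T=\mathcal S(H)$ and let $E$ be spanned by the differences of its elements. Then $\Pi\mathcal T$ is the vertex set of a centered regular simplex of dimension $m-1$, and the symmetric group acts irreducibly on $E$. Let $\psi\equiv\beta$ be the common value of $\|\Pi v\|^2$. Two vertices of the simplex already give $w\ge c\sqrt\beta$. Lemma 6 yields $R_n\ge cB\sqrt{nm}/\ln m$, which suffices.

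For the upper bound we recall the guarantee of COMBAND, applied in the span of $\mathcal S$ (see [7, inequality (3)] and [6]). With learning rate $\eta$ and mixing coefficient $\gamma$, its regret is at most
$$\frac{\ln N}\eta+\gamma Bn+\eta B^2Dn,$$
provided that its loss estimates $(\ell_t^\top V_t)\,v^\top P_t^+V_t$ are at most $1/\eta$ in absolute value. Here $P_t$ is the conditional expectation of $V_tV_t^\top$.

Let $P$ be the same matrix for the uniform distribution. By symmetry $v^\top P^+v$ is constant on $\mathcal S(H)$, and its mean is $D$. Since $P_t\succeq\gamma P$, the estimates are at most $BD/\gamma$. Taking $\gamma=\eta BD$ and $\eta^2=\ln N/(2B^2Dn)$ proves the upper bounds. ∎

## 6 Proof of Theorems 2 and 3

We begin with the code to which the good actions will be confined.

**Lemma 9** *For every $\rho\in(0,1)$ there is $\alpha>0$ such that, for all large $M$, there is a quadratic polynomial $Q$ in at most $3M$ bits with the following properties. Its values are nonnegative integers and its coefficients are $O(M)$. It has at least one and at most $2^{\rho M}$ zeros. The first $M$ bits of a uniformly random zero are $\lfloor\alpha M\rfloor$-wise independent and uniform.*

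**Proof:** Let $L=\lfloor\rho M\rfloor$, and draw $M$ triples of indices from $\{1,\dots,L\}$, all entries independently and uniformly. For $z\in\{0,1\}^L$ let $\sigma_i(z)$ be the sum of the three bits indexed by triple $i$.

A given set of $s$ of these forms sums to zero modulo 2 only if its $3s$ indices can be matched into equal pairs. This has probability at most $(3s/L)^{3s/2}$. For small $\alpha$,
$$\sum_{1\le s\le\alpha M}\Big(\frac{eM}s\Big)^s\Big(\frac{3s}L\Big)^{3s/2}\le\sum_{s\ge1}3^{-s}<1.$$
So we can fix triples such that any $\lfloor\alpha M\rfloor$ of the forms are linearly independent modulo 2. Set
$$Q(b,b',z)=\sum_{i=1}^M\big(\sigma_i(z)-b_i-2b_i'\big)^2.$$
Each $z$ extends to exactly one zero, in which $b_i=\sigma_i(z)\bmod2$. ∎

Fix $r\ge2$ and apply the lemma with $\rho=10^{-6}/r^2$. Write the first $M$ bits as signs $x_i=(-1)^{b_i}$. Let $\mathcal C$ be the set of sign vectors of the zeros of $Q$, and let $X$ be the sign vector of a random zero. Put
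$$q=\binom Mr,\qquad\phi(x)=\Big(\prod_{i\in I}x_i\Big)_{|I|=r}\in\{-1,1\}^q,\qquad\lambda^2=\frac M{5000r^2q},\qquad\delta=\min\{\alpha,\tfrac18\}.$$
The hidden parameter is
$$\theta=\varepsilon\big(\lambda\phi(X)+G\big),$$
where $G$ is an independent standard Gaussian vector. A *Gaussian query* at $x\in\{-1,1\}^M$ returns $\theta^\top\phi(x)$ plus fresh standard Gaussian noise.

The signal strength $\lambda$ does not depend on $\alpha$. This is why the code can be made too small for $G$ to matter on it, while $G$ still hides $X$.

**Lemma 10** *Suppose that an algorithm makes at most $\delta/(16\varepsilon^2)$ adaptive Gaussian queries $x^{(1)},x^{(2)},\dots$. Let*
$$A=\varepsilon^2\sum_t\phi(x^{(t)})\phi(x^{(t)})^\top,\qquad P=I-(I+A)^{-1}.$$
*For large $M$, the event $\mathcal E=\{\phi(X)^\top P\phi(X)>\delta q\}$ has probability at most $0.02$.*

**Proof:** Let $\mathbb P_0$ describe the experiment with $\theta=\varepsilon G$, in which the transcript is independent of $X$. We first bound $\mathbb P_0(\mathcal E)$.

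Fix $P$, and note that $0\preceq P\preceq I$ and $\operatorname{tr}P\le\operatorname{tr}A\le\delta q/16$. Put $F(x)=\|P^{1/2}\phi(x)\|$. For $x$ uniform on the whole cube, $\mathbb EF\le\sqrt{\operatorname{tr}P}\le\sqrt{\delta q}/4$.

For each $x$ there is a vector $u$ with $\|u\|\le1$ such that $F\ge u^\top\phi$ everywhere, with equality at $x$. If $x^i$ denotes $x$ with sign $i$ flipped, Cauchy–Schwarz gives
$$\sum_i\big(F(x)-F(x^i)\big)_+^2\le4\binom{M-1}{r-1}\sum_i\sum_{I\ni i}u_I^2\le\frac{4r^2q}M=:\nu.$$
Any function of independent signs that satisfies such a bound everywhere obeys $\mathbb P\{F>\mathbb EF+s\}\le e^{-s^2/(2\nu)}$ for all $s>0$ [5, Theorem 6.7]. Integrating this tail with $j=\lfloor\delta M/(128r^2)\rfloor$, we get
$$(\mathbb EF^{2j})^{1/(2j)}\le\mathbb EF+\sqrt{2\nu j}\le\tfrac12\sqrt{\delta q}.$$
Now $F^{2j}$ is a polynomial of degree at most $2rj\le\alpha M$, so it has the same expectation at $X$. Markov's inequality yields $\mathbb P_0(\mathcal E)\le4^{-j}$.

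Next we compare the two experiments for a fixed $X$. Let $a_t=\varepsilon\phi(x^{(t)})$ and $\Gamma_t=(I+\sum_{s\le t}a_sa_s^\top)^{-1}$. After answers $y_1,\dots,y_{t-1}$, the vector $\theta/\varepsilon$ is conditionally Gaussian with covariance $\Gamma_{t-1}$ and mean
$$\Gamma_{t-1}\Big(\lambda\phi(X)+\sum_{s<t}a_sy_s\Big).$$
Under $\mathbb P_0$ the same holds with $\lambda=0$. The divergence between the two conditional laws of $y_t$ is therefore
$$\frac{\lambda^2\big(a_t^\top\Gamma_{t-1}\phi(X)\big)^2}{2(1+a_t^\top\Gamma_{t-1}a_t)}=\frac{\lambda^2}2\,\phi(X)^\top(\Gamma_{t-1}-\Gamma_t)\phi(X).$$

Stop the algorithm when it announces a query that makes $\phi(X)^\top(I-\Gamma_t)\phi(X)$ exceed $\delta q$, before that query is answered. The divergences telescope, so the stopped transcripts have divergence at most $\lambda^2\delta q/2$. Together with $X$, the stopped transcript determines $\mathcal E$. Averaging over $X$ and applying the data processing inequality gives
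$$\mathbb P(\mathcal E)\le\frac{\lambda^2\delta q/2+\ln2}{j\ln4}\le0.02$$
for large $M$. ∎

To return to bounded losses without losing a logarithm, we imitate the bounded noise by a random number of Gaussian queries.

**Lemma 11** *There is a procedure that, without knowing $\mu$, draws independent $\mathcal N(\mu,1)$ samples and outputs a variable with density $\tilde p_\mu$, where*
$$\int\big(\sqrt{p_\mu}-\sqrt{\tilde p_\mu}\big)^2\le C|\mu|^3\qquad\text{for }|\mu|\le0.01.$$
*For every $\mu$ it draws at least one sample, and at most 43 in expectation.*

**Proof:** Let $s(z)=-p'(z)/p(z)=4\operatorname{sign}(z)/(1-|z|)$, so that $\int ps^2=80/3$. Draw $Z$ from $p$ and average $\lceil\frac\pi2s(Z)^2\rceil$ samples. Add independent Gaussian noise to bring the variance to $2/(\pi s(Z)^2)$. Output $|Z|$ times the sign of the result. The sample bounds hold, and
$$\tilde p_\mu(z)=2p(z)\,\Phi\big(\sqrt{\pi/2}\,\mu s(z)\big),$$
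where $\Phi$ is the standard normal distribution function.

Write $x=1-|z|$. Where $|z|\ge|\mu|$ and $x\ge8|\mu|$, both $p_\mu/p$ and $\tilde p_\mu/p$ are at least $1/2$ and equal $1+\mu s(z)+O(\mu^2/x^2)$. This region contributes $O(\mu^4)$ to the integral. Where $|z|<|\mu|$, both densities are $5/2+O(|\mu|)$, which contributes $O(|\mu|^3)$. The rest has mass $O(|\mu|^5)$ under both densities. ∎

**Proof of Theorems 2 and 3:** The upper bounds follow from [7, Section 6.4] and [6], respectively.

For the lower bounds, take $M=\lfloor(m-1)/3\rfloor$ and $\varepsilon^2=\delta/(80000n)$. Consider the reduced game on assignments $\omega=(b,b',z)$ of the bits, with the fixed loss function
$$f(\omega)=m^{-4}Q(\omega)-\theta^\top\phi(x),$$
where $x$ is the sign vector of $b$.

Fix a forecaster. We first run it on simulated observations, using Lemma 11 with $\mu=-\theta^\top\phi(x)$ and adding the known term $m^{-4}Q(\omega)$. We abort if the simulation asks for more than $5000n=\delta/(16\varepsilon^2)$ queries. Each of the following statements fails with probability at most $0.02$.

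1. $\|G\|^2\le100q$.
2. $|G^\top\phi(x)|\le\lambda q/8$ for all $x\in\mathcal C$.
3. The simulation is not aborted.
4. $\phi(X)^\top P\phi(X)\le\delta q$.

For the first and third use Markov's inequality, and for the fourth use Lemma 10. The second fails with probability at most $2^{1+\rho M}e^{-\lambda^2q/128}$, which tends to zero by the choice of $\rho$. We can thus fix $X$ and $G$ satisfying statements 1 and 2, such that statements 3 and 4 hold together with conditional probability at least $0.9$.

Let $\bar\phi$ be the average of $\phi$ over the $n$ actions played. Each play causes at least one query, so $A\succeq n\varepsilon^2\bar\phi\bar\phi^\top$. It follows that
$$P\succeq\frac{\bar\phi\bar\phi^\top}{1/(n\varepsilon^2)+\|\bar\phi\|^2}\succeq\frac{\bar\phi\bar\phi^\top}{2q}$$
for large $M$. Statements 3 and 4 therefore imply
$$\bar\phi^\top\phi(X)\le\sqrt{2\delta}\,q\le q/2.\tag{6}$$

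Statement 1 gives $\|\theta\|_1\le11\varepsilon q$. By Lemma 11, in every round and for every history, the real and simulated observations have Hellinger affinity at least $1-C(\varepsilon q)^3$. By induction, the real transcript and the simulated one (run without aborting) have affinity at least $1-Cn(\varepsilon q)^3$. For $n\ge m^C$ their total variation distance is at most $0.1$. So (6) holds in the real game with probability at least $0.8$.

Let $\omega^*$ be a zero of $Q$ with sign vector $X$. Every assignment satisfies
$$f(\omega)-f(\omega^*)\ge\varepsilon\lambda\big(\tfrac34q-\phi(x)^\top\phi(X)\big).$$
If $Q(\omega)=0$, this follows from statement 2. Otherwise the left side is at least $m^{-4}-22\varepsilon q\ge2\varepsilon q$, which exceeds the right side.

On the event (6) these differences sum to at least $n\varepsilon\lambda q/4$. Since $f(\omega)-\min f$ is always nonnegative, the expected regret is at least
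$$n\varepsilon\lambda q/5\ \ge\ c\sqrt{nqM}\ \ge\ c\,m^{(r+1)/2}\sqrt n.$$
The i.i.d. polynomials $\frac12+\frac14(f+Z_t)$ take values in $[0,1]$, and this proves Theorem 3.

For Theorem 2 take $r=2$. Choose a root vertex $o$ of $K_{2m}$ and one further vertex for each bit. This uses at most $m$ vertices. A cut $v$ determines the bits $\omega_i=v_{oi}$, and every assignment arises from some balanced cut. Moreover,
$$\omega_i\omega_j=\tfrac12(v_{oi}+v_{oj}-v_{ij})\qquad(i\ne j).$$
Hence $f$ is an affine function of $v$. Its coefficients are $O(m^{-3}+\varepsilon q)$, so it is admissible. Formula (1) now gives i.i.d. losses and multiplies the regret by $B/4=m^2/4$. ∎

## 7 Applications

In this section $n\ge m^C$, the opponent may be adaptive, and $\widetilde\Theta$ hides powers of $\ln m$ only.

### 7.1 Hamiltonian cycles and cliques

A Hamiltonian cycle has $B=m$ and $k=m-1$. The minimax regret of the bandit traveling salesman problem is therefore $\widetilde\Theta(m^{5/2}\sqrt n)$, matching the upper bound of [7].

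A clique on $s$ vertices, with $2\le s\le m/2$, has $k=s$. Its minimax regret is $\widetilde\Theta(s^{5/2}m\sqrt n)$.

### 7.2 Cut sets and stars

The cuts that separate $s\le m/2$ vertices from the rest are the copies of $K_{s,m-s}$. For $s\ge2$, Theorem 1 gives the rate $\widetilde\Theta(s^{3/2}m^2\sqrt n)$. For $s=1$ these cuts are stars and the rate is $\widetilde\Theta(m^{3/2}\sqrt n)$. Thus the rate jumps by a factor of about $\sqrt m$ between $s=1$ and $s=2$. Stars and their complements are the only nontrivial graphs for which $B\sqrt{nd\ln N}$ overestimates the regret by more than logarithms.

### 7.3 Spanning trees and planar graphs

These classes contain many non-isomorphic graphs, but the argument still applies.

**Proposition 12** *The spanning trees of $K_m$, and the maximal planar subgraphs of $K_m$, both have minimax regret $\widetilde\Theta(m^{5/2}\sqrt n)$.*

**Proof:** In both cases $B=\Theta(m)$ and $\ln N=O(m\ln m)$, so the upper bound follows from [6]. Each class contains all copies of a connected spanning graph of bounded degree, namely a path or the cube of a path. Such a graph falls under Case 2 of Lemma 8 with $j=m$. The function $\psi$ used there dominates $\|\Pi v\|^2$ on all of $\{0,1\}^d$. Lemmas 6 and 7 therefore apply to the whole class. ∎

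## 8 Conclusions

For large $m$ and polynomially long horizons, the minimax regret on the copies of any graph is determined, up to $O(\ln^2m)$, by their size, their number and the dimension of their span. For balanced cuts and for polynomials of fixed degree on the hypercube, the corresponding bound is sharp up to a constant, and i.i.d. losses are as hard as adaptive ones.

Our lower bound for general graphs uses an adaptive opponent. The i.i.d. construction needs a face of $\operatorname{conv}\mathcal S$ that behaves like a code, and we do not know whether a substitute exists for every graph. The exact logarithmic factors in Theorem 1, and the rates at short horizons, also remain to be determined.

## References

[1] S. Artstein-Avidan, A. Giannopoulos, and V.D. Milman. *Asymptotic Geometric Analysis, Part I*. American Mathematical Society, 2015.

[2] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39:31–45, 2014.

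[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R.E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

[4] M. Blanchard, D. Ostrovskii, and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] S. Bubeck, N. Cesa-Bianchi, and S.M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

[7] N. Cesa-Bianchi and G. Lugosi. Combinatorial bandits. In *COLT*, 2009.

[8] A. Cohen, T. Hazan, and T. Koren. Tight bounds for bandit combinatorial optimization. In *COLT*, 2017.

[9] V. Dani, T. Hayes, and S.M. Kakade. The price of bandit information for online optimization. In *NIPS 20*, 2008.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

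[11] R.G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[12] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[13] B. Huang, K. Huang, S.M. Kakade, J.D. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. In *NeurIPS*, 2021.

[14] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Improved regret bounds for bandit combinatorial optimization. In *NeurIPS*, 2019.

[15] T. Lattimore and B. Hao. Bandit phase retrieval. In *NeurIPS*, 2021.

[16] A. Maiti, Z. Fan, K. Jamieson, L.J. Ratliff, and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.

[17] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.
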